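# Optimal coupling of the Poisson weights in the multivariate Szász–Mirakyan estimator for cumulative distribution functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The multivariate Szász–Mirakyan estimator of a cumulative distribution function (cdf) averages the empirical cdf over independent Poisson processes, one for each coordinate. Every other coupling of these processes also gives a proper cdf, with nonnegative weights and the same margins. The largest deficiency of the empirical cdf obtainable in this way is studied on a compact interior cube, for a common nonrandom Poisson rate exceeding a fixed constant.

Couplings that may depend on the target are considered first. For $C^2$ targets in any dimension $d\ge2$, the sharp coefficient of $n^{2/3}$ is given by a convex program. For bivariate $C^4$ targets with positive density, a phase transition is governed by the norm $\kappa$ of an explicit integral operator. If $\kappa<1$, one coupling makes the estimator exactly unbiased on the whole square, and the deficiency has order $n$. If $\kappa>1$, the order $n^{2/3}$ cannot be improved, although its coefficient can.

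The same threshold governs couplings selected from the data. Over a small Sobolev neighborhood of integer order $s\ge4$ of a smooth bivariate cdf with positive density, the best guaranteed deficiency has order $n^{(2s-2)/(2s-1)}$ if $\kappa<1$, which no estimator can exceed. It has order $\max\{n^{2/3},n^{(2s-4)/(2s-1)}\}$ if $\kappa>1$.

**Keywords:** Asymptotic deficiency, cdf estimation, coupling, cross-covariance operator, minimax lower bound, Poisson process.

## 1 Introduction

Joint distributions of lifetimes, insurance losses and other nonnegative quantities are commonly estimated by the empirical cdf or by a smoothed version of it. The benefit of smoothing is measured by the deficiency (Hodges and Lehmann, 1970), the number of additional observations that the empirical cdf needs to match its competitor. Ordinary nonnegative kernels give a deficiency of order $n^{2/3}$. Kernels of higher order give more for smoother targets (Reiss, 1981; Falk, 1983), and Golubev and Levit (1996) found the largest gain over univariate Sobolev classes. Such kernels take negative values, however, and the resulting estimate need not be a cdf.

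On the half-line, Hanebeck and Klar (2021) obtained a proper cdf estimator by smoothing with Poisson weights. Lyu, Ouimet and Feng (2026) extended it to $[0,\infty)^d$ by multiplying the weights of the coordinates. They showed that, when the leading bias does not vanish, optimal smoothing yields a deficiency of order $n^{2/3}$ on compact interior sets. For $d\ge2$, the product is only one of many ways to combine the univariate weights. The present paper asks how far their result can be improved by choosing another.

Dependent weights have appeared before. The multinomial weights of Bernstein estimators on the simplex bring mixed derivatives into the bias (Ouimet, 2021), and Kokonendji and Somé (2018) use correlated beta kernels for densities. The closest idea is due to Terrell and Scott (1992), who observed that a suitably oriented kernel cancels the leading bias of a density estimator at a point where the Hessian is indefinite. Their kernel is chosen separately at each point, so the estimate need not be a probability density. Here a single coupling must serve all points. This keeps the estimate proper and replaces the pointwise condition by a spectral one.

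The estimators are defined as follows. For $m\in\mathbb N$, let $\mathcal C_m$ be the set of all joint laws $\gamma$ of $(N_1,\dots,N_d)$ under which each $N_j$ is a Poisson process of rate $m$ on $[0,\infty)$. For a bounded function $G$ on the orthant, put

$$
\mathcal P_m^\gamma G(\mathbf x)=\mathsf E_\gamma\,G(\mathbf Y),\qquad \mathbf Y=\mathbf Y(\mathbf x)=m^{-1}\big(N_1(x_1),\dots,N_d(x_d)\big).
$$

Let $F_n$ be the empirical cdf of iid observations $\mathbf X_1,\dots,\mathbf X_n$ from a cdf $F$ on $[0,\infty)^d$. The *coupled Szász–Mirakyan estimator* is

$$
F^\gamma_{m,n}(\mathbf x)=\mathcal P_m^\gamma F_n(\mathbf x)=\sum_{\mathbf k\in\mathbb N_0^d}F_n(\mathbf k/m)\,\mathsf P_\gamma\{N_j(x_j)=k_j\text{ for all }j\}.
$$

The independent coupling, written $\gamma=\circ$, gives the estimator of Lyu et al. (2026) with equal smoothing levels, which is the setting of their deficiency theorem. If $\Gamma_{j,k}$ is the $k$th arrival time of $N_j$, with $\Gamma_{j,0}=0$, then

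$$
F^\gamma_{m,n}(\mathbf x)=\frac1n\sum_{i=1}^n\mathsf P_\gamma\big\{\Gamma_{j,\lceil mX_{ij}\rceil}\le x_j\text{ for all }j\big\}.\tag{1.1}
$$

Thus $F^\gamma_{m,n}$ is always a cdf, and its margins are the univariate Szász–Mirakyan estimators.

We fix $0<a<b$ and set $S=[a,b]^d$ and $S^+=[a/2,b+1]^d$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(S)$, $\|\cdot\|_\infty$ is the supremum over the orthant, and $H^s$ is the $L^2$ Sobolev space. Positive constants $c,C$ never depend on $m$, $n$ or the coupling. With $\mathsf{IMSE}(\widehat F)=\mathsf E\|\widehat F-F\|^2$ and $\Sigma=\int_SF(1-F)$, we have $\mathsf{IMSE}(F_n)=\Sigma/n$. The global deficiency is therefore

$$
\operatorname{def}_F(\widehat F)=\big\lceil\Sigma/\mathsf{IMSE}(\widehat F)\big\rceil-n.\tag{1.2}
$$

Section 2 finds the best deterministic coupling and identifies the threshold. Section 3 gives matching upper and lower bounds for couplings selected from the data. Section 4 evaluates the threshold in examples, and Section 5 lists what remains open. Proofs are collected in Appendix A.

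## 2 Deterministic couplings

In this section the coupling is nonrandom. Like the optimal smoothing parameter of Lyu et al. (2026), it may depend on $F$.

**Assumption 1.** The dimension is $d\ge2$, and $F$ belongs to $C^2(S^+)$ and is not constant on $S$.

Following Lyu et al. (2026), write

$$
V(\mathbf x)=\sum_j\sqrt{x_j/\pi}\;\partial_jF(\mathbf x),\qquad B(\mathbf x)=\frac12\sum_jx_j\,\partial_j^2F(\mathbf x),\qquad\mathcal V=\int_SV.
$$

Assumption 1 makes $\Sigma$ and $\mathcal V$ positive.

### 2.1 Bias and variance under an arbitrary coupling

For $i<j$, let $R^\gamma_{ij}(t,t')=m^{-1}\mathsf{Cov}_\gamma\{N_i(t),N_j(t')\}$. For any family $R=(R_{ij})_{i<j}$, set

$$
B_R(\mathbf x)=B(\mathbf x)+\sum_{i<j}R_{ij}(x_i,x_j)\,\partial_i\partial_jF(\mathbf x).
$$

**Proposition 2.1.** *Under Assumption 1, as $m\to\infty$, uniformly in $\mathbf x\in S$, $\gamma\in\mathcal C_m$ and $n$,*

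$$
\begin{aligned}
\mathsf{Bias}\big(F^\gamma_{m,n}(\mathbf x)\big)&=m^{-1}B_{R^\gamma}(\mathbf x)+o(m^{-1}),\\
n\,\mathsf{Var}\big(F^\gamma_{m,n}(\mathbf x)\big)&=F(\mathbf x)\{1-F(\mathbf x)\}-m^{-1/2}V(\mathbf x)+O(m^{-1}).
\end{aligned}
$$

*For $F$ in a bounded subset of the Hölder space $C^{2,1/2}(S^+)$, the first remainder is $O(m^{-5/4})$ and both remainders are uniform in $F$.*

*Proof.* See Section A.1. ∎

The leading variance reduction is thus the same for all couplings, and the dependence can be used entirely to reduce the bias.

### 2.2 The largest attainable deficiency

Let $\mathcal R$ be the set of families $R_{ij}(t,t')=\mathsf E\,W_i(t)W_j(t')$, $t,t'\in[a,b]$, where $W_1,\dots,W_d$ are jointly Gaussian standard Brownian motions. A standardized Poisson process has the covariance of Brownian motion, so $R^\gamma\in\mathcal R$ for every $\gamma$. The set $\mathcal R$ is convex and closed, and its members are uniformly bounded and uniformly $1/2$-Hölder. It is therefore compact in the uniform norm. Define

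$$
\mathcal B_*=\min_{R\in\mathcal R}\|B_R\|^2,\qquad D_n=\sup_{m\ge m_0}\ \sup_{\gamma\in\mathcal C_m}\operatorname{def}_F(F^\gamma_{m,n}).
$$

The fixed integer $m_0$ excludes the small values of $m$ about which Proposition 2.1 says nothing.

**Theorem 2.2.** *Under Assumption 1,*

$$
\lim_{m\to\infty}m^2\inf_{\gamma\in\mathcal C_m}\|\mathcal P_m^\gamma F-F\|^2=\mathcal B_*.\tag{2.1}
$$

*For every sufficiently large fixed $m_0$,*

$$
\lim_{n\to\infty}n^{-2/3}D_n=\frac3{4\Sigma}\left(\frac{\mathcal V^4}{4\mathcal B_*}\right)^{1/3},\tag{2.2}
$$

*where the right side is $+\infty$ if $\mathcal B_*=0$.*

*Proof.* See Section A.2. ∎

For product weights, Corollary 2.4 and Theorem 2.5 of Lyu et al. (2026) give (2.2) with $\|B\|^2$ in place of $\mathcal B_*$. Deterministic couplings therefore improve the order $n^{2/3}$ exactly when $\mathcal B_*=0$.

### 2.3 A spectral threshold in two dimensions

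For bivariate targets, the condition $\mathcal B_*=0$ can be made explicit.

**Assumption 2.** The dimension is $d=2$, $F\in C^4(S^+)$, and $f=\partial_1\partial_2F$ is positive on $S$.

Now $R=R_{12}$ is a single function on $S$, and $B_R=B+fR$. Extend $R\in C^2(S)$ to $[0,b]^2$ by

$$
\bar R(\mathbf x)=a^{-2}(x_1\wedge a)(x_2\wedge a)\,R(x_1\vee a,x_2\vee a).
$$

The bounded kernel $T_R=\partial_1\partial_2\bar R$ satisfies $R(\mathbf x)=\int_0^{x_1}\!\int_0^{x_2}T_R$ on $S$. Let $\|R\|_{\rm op}$ be the norm of the integral operator with this kernel on $L^2[0,b]$. Then

$$
R\in\mathcal R\iff\|R\|_{\rm op}\le1.\tag{2.3}
$$

This is an instance of the description of cross-covariances by contractions (Baker, 1973), and it is checked in Section A.3. The threshold parameter is

$$
\kappa(F)=\|B/f\|_{\rm op}.
$$

By (2.3), the leading bias can be removed precisely when $\kappa(F)\le1$. Under the strict inequality much more is true: the output of the operator can be prescribed exactly on $S$.

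**Proposition 2.3.** *Suppose that Assumption 2 holds and $\kappa(F)<1$. There is $\eta>0$ with the following property for all sufficiently large $m$. If*

$$
\|G-F\|_\infty\le\eta m^{-4}\quad\text{and}\quad\|\widetilde G-F\|_{C^2(S)}\le\eta m^{-1},
$$

*then some $\gamma\in\mathcal C_m$ satisfies $\mathcal P_m^\gamma G=\widetilde G$ at every point of $S$.*

*Proof.* See Section A.3. ∎

**Theorem 2.4.** *Suppose that Assumption 2 holds and $m_0$ is sufficiently large.*

*(i) If $\kappa(F)<1$, then for every $m\ge m_0$ there is $\gamma\in\mathcal C_m$, depending on $F$, such that*

$$
\mathsf E\,F^\gamma_{m,n}(\mathbf x)=F(\mathbf x)\qquad\text{for all }\mathbf x\in S\text{ and all }n.
$$

*Moreover, $D_n\asymp n$.*

*(ii) If $\kappa(F)=1$, then $n^{-2/3}D_n\to\infty$.*

*(iii) If $\kappa(F)>1$, then $D_n\asymp n^{2/3}$ and*

$$
0<\mathcal B_*\le\{1-1/\kappa(F)\}^2\|B\|^2.
$$

*Proof.* See Section A.4. ∎

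Under Assumption 2, product weights are therefore suboptimal whenever $B\not\equiv0$ on $S$. In case (iii), their deficiency can be multiplied asymptotically by at least $(1-1/\kappa)^{-2/3}$.

Testing the operator on indicators of intervals gives

$$
\kappa(F)\ge\max_{\mathbf x\in S}\frac{|B(\mathbf x)|}{f(\mathbf x)\sqrt{x_1x_2}}.\tag{2.4}
$$

Hence $\kappa(F)<1$ forces the Hessian of $F$ to be indefinite throughout $S$, in line with Terrell and Scott (1992). Section 4 shows that this pointwise condition is not sufficient.

## 3 Data-driven couplings

The deficiency of order $n$ in Theorem 2.4 is obtained at one known distribution. We now ask what can be guaranteed over an infinite-dimensional neighborhood in which $F$ is unknown.

**Assumption 3.** The dimension is $d=2$, and $s\ge4$ is an integer. The cdf $F_0$ has a density $f_0$ that belongs to $C^{s-1}([0,b+1]^2)$ and is positive on $S$.

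For $0<\rho\le1$, let $\mathcal F_\rho$ be the set of continuous cdfs on the orthant with

$$
\|F-F_0\|_\infty+\|F-F_0\|_{H^s(S^+)}\le\rho.
$$

By the Sobolev embedding theorem, $\|F-F_0\|_{C^{2,1/2}(S^+)}\le C\rho$ on this set. A *selection rule* $\widehat\gamma$ is any measurable choice of an element of $\mathcal C_m$ from the sample. The rate $m$ remains nonrandom, and the rule may use the same observations as $F_n$.

**Proposition 3.1.** *Under Assumption 3, put $U=B+fR^{\widehat\gamma}$ and $\xi=F_n-F$. Uniformly in $F\in\mathcal F_1$, $m$, $n$ and the selection rule,*

$$
\begin{aligned}
\mathsf{IMSE}(F^{\widehat\gamma}_{m,n})-\frac\Sigma n={}&m^{-2}\,\mathsf E\|U\|^2+2m^{-1}\,\mathsf E\langle U,\xi\rangle\\
&+O\big(m^{-1/2}n^{-1}+m^{-5/4}n^{-1/2}+m^{-9/4}\big).
\end{aligned}\tag{3.1}
$$

*Proof.* See Section A.5. ∎

The second term vanishes for a deterministic coupling. A selection rule can make it negative by correlating the coupling with the sampling error. The next theorem determines the order of the best guaranteed deficiency,

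$$
\mathcal D_n=\sup_{m\ge m_0}\ \sup_{\widehat\gamma}\ \inf_{F\in\mathcal F_\rho}\operatorname{def}_F(F^{\widehat\gamma}_{m,n}).
$$

**Theorem 3.2.** *Suppose that Assumption 3 holds. Fix $m_0$ sufficiently large, and then $\rho>0$ sufficiently small. As $n\to\infty$, the following statements hold.*

*(i) (Subcritical regime.) If $\kappa(F_0)<1$, then*

$$
\mathcal D_n\asymp n^{(2s-2)/(2s-1)}.
$$

*No estimator of any form guarantees a deficiency of larger order on $\mathcal F_\rho$.*

*(ii) (Supercritical regime.) If $\kappa(F_0)>1$, then*

$$
\mathcal D_n\asymp\max\big\{n^{2/3},\,n^{(2s-4)/(2s-1)}\big\}.
$$

*Proof.* See Section A.6. ∎

The exponent in (i) is the univariate one of Golubev and Levit (1996). It is attained by fitting the coupled estimator to a kernel estimator of higher order, which Proposition 2.3 allows it to reproduce on $S$ with high probability. Below the threshold, nonnegative weights with Poisson margins therefore cost nothing in rate.

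Above the threshold they cost a power of $n$. A squared bias of order $m^{-2}$ is then unavoidable. In addition, $U$ is confined to a ball of $H^1(S)$, which limits how closely it can follow the sampling error. For $s=4$ and $s=5$, no selection rule improves on the order found by Lyu et al. (2026). For $s\ge6$ some rule does: at $s=6$, the exponent is $8/11$, compared with $10/11$ in the subcritical regime.

## 4 Examples

**Squares near the origin.** Let $F$ have a density in $C^3([0,2]^2)$ with $f(\mathbf 0)>0$. Near the origin, $B/f$ is twice continuously differentiable and vanishes on both axes. The values of $T_{B/f}$ are thus averages of $\partial_1\partial_2(B/f)$, and

$$
\kappa(F)\le b\,\sup_{[0,b]^2}|\partial_1\partial_2(B/f)|.
$$

Every such distribution is subcritical once $b$ is small, whatever the value of $a<b$.

**Independent coordinates.** Suppose that the two coordinates are independent, with a common smooth cdf $F_1$ and positive density $f_1$. Put $u=F_1/f_1$ and $v(t)=tf_1'(t)/f_1(t)$. Then $B/f=(u\otimes v+v\otimes u)/2$ has rank at most two. With $(u,v)=u(a)v(a)/a+\int_a^bu'v'$, it follows that

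$$
\kappa(F)=\tfrac12\Big\{|(u,v)|+\sqrt{(u,u)(v,v)}\Big\}.
$$

For standard exponential margins, $u(t)=e^t-1$ and $v(t)=-t$. The Cauchy–Schwarz inequality gives

$$
e^b-1<\kappa(F)\le\tfrac12\Big\{e^b-1+\sqrt{b(e^{2b}-1)/2}\Big\}.
$$

The model is subcritical for $b\le0.68$ and supercritical for $b\ge\log2\approx0.693$. At $b=\log2$, the right side of (2.4) equals one. Each point then admits a correlation in $[-1,1]$ that cancels its leading bias, but no coupling of the processes realizes all these correlations together.

Model (M1) of Lyu et al. (2026) has Gamma$(2,1)$ margins, so $u(t)=(e^t-1-t)/t$ and $v(t)=1-t$. On $[1/4,1]$ we have $0<u'\le1$, which gives $(u,u)<0.825$. Also $(v,v)=3$ and $|(u,v)|<0.174$. Hence $\kappa(F)<0.88$ on $[1/4,1]^2$. By contrast, (2.4) at $\mathbf x=(b,b)$ gives $\kappa(F)>1$ whenever $b\ge2$. This includes the square $[0.05,20]^2$ of their simulations.

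## 5 Concluding remarks

The dependence between the Poisson weights leaves the leading variance reduction unchanged, but it can change the order of the deficiency. For smooth bivariate targets with positive density, one operator norm separates the two regimes, both for couplings tuned to a known target and for couplings selected from the data.

Several questions are not settled here. These include the exact order at $\kappa=1$, sharp constants in Theorem 3.2, and rules that select $m$ from the data together with the coupling. For $d\ge3$, Theorem 2.2 applies, but we have no analogue of Proposition 2.3.

## Appendix A. Proofs of results

The margins of $\mathbf Y$ do not depend on the coupling. Hence, uniformly in $\gamma$ and $\mathbf x\in S$, for fixed $p,\varepsilon>0$,

$$
\mathsf E\mathbf Y=\mathbf x,\qquad\mathsf E|\mathbf Y-\mathbf x|^p=O(m^{-p/2}),\qquad\mathsf P(|\mathbf Y-\mathbf x|>\varepsilon)=O(e^{-c_\varepsilon m}).\tag{A.1}
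$$

### A.1 Proof of Proposition 2.1

The mean of the estimator is $\mathsf EF(\mathbf Y)$. For every $\varepsilon>0$ and every $\mathbf y$ in the orthant, $F(\mathbf y)$ differs from its second-order Taylor polynomial at $\mathbf x\in S$ by at most $\varepsilon|\mathbf y-\mathbf x|^2+C_\varepsilon|\mathbf y-\mathbf x|^4$. In the Hölder case the bound is $C|\mathbf y-\mathbf x|^{5/2}$. Since $m\mathsf{Var}(Y_j)=x_j$ and $m\mathsf{Cov}(Y_i,Y_j)=R_{ij}^\gamma$, the bias statements follow from (A.1).

If $\mathbf Y'$ is an independent copy of $\mathbf Y$, then

$$
n\,\mathsf{Var}\big(F^\gamma_{m,n}(\mathbf x)\big)=\mathsf EF(\mathbf Y\wedge\mathbf Y')-\{\mathsf EF(\mathbf Y)\}^2.
$$

The last term is $F(\mathbf x)^2+O(m^{-1})$. In the first, use a first-order Taylor expansion with remainder at most $C|\mathbf y-\mathbf x|^2$, together with the univariate Poisson estimate

$$
\mathsf E(Y_j\wedge Y_j')=x_j-\sqrt{x_j/(\pi m)}+O(m^{-1}),
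$$

which is uniform on $[a,b]$ (Lyu et al., 2026, proof of Theorem 2.2). This gives the variance statement. ∎

### A.2 Proof of Theorem 2.2

The lower bound in (2.1) follows from Proposition 2.1, since $R^\gamma\in\mathcal R$.

For the upper bound, fix a grid $0=t_0<t_1=a<\dots<t_p=b$. A *grid coupling* is constructed as follows. Couple the $d$ vectors of Poisson cell counts in any way. Given all counts, place the points independently and uniformly in their cells. Use independent processes beyond $b$. The conditional mean of $N_j(t)$ is linear on each cell, so $R_{ij}^\gamma$ is the bilinear interpolant of its values at the nodes.

Let $R\in\mathcal R$ be realized by $(W_1,\dots,W_d)$. For each $j$, the vector $\big(m^{-1/2}\{N_j(t_l)-mt_l\}\big)_l$ converges in law to $(W_j(t_l))_l$ and has the same second moments. The two vectors can therefore be coupled so that their $L^2$ distance tends to zero. Draw the Gaussian vectors jointly, and then draw the counts of each $N_j$ from their conditional law given the $j$th Gaussian vector. The resulting grid couplings $\gamma_m$ satisfy

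$$
R^{\gamma_m}\to IR,\tag{A.2}
$$

where $I$ denotes bilinear interpolation. This convergence takes place in a finite-dimensional space, so it holds in every norm. As the mesh in $[a,b]$ tends to zero, $IR\to R$ uniformly. Taking $R$ to be a minimizer proves (2.1).

Proposition 2.1 now gives

$$
\frac\Sigma n-\inf_\gamma\mathsf{IMSE}(F^\gamma_{m,n})=\frac{\mathcal V+o(1)}{nm^{1/2}}-\frac{\mathcal B_*+o(1)}{m^2},
$$

where the $o(1)$ terms tend to zero as $m\to\infty$, uniformly in $n$. If $m\sim zn^{2/3}$, the right side is $n^{-4/3}\{\mathcal Vz^{-1/2}-\mathcal B_*z^{-2}+o(1)\}$.

Suppose $\mathcal B_*>0$, and choose $m_0$ so that the second numerator exceeds $\mathcal B_*/2$ for $m\ge m_0$. Only $m\asymp n^{2/3}$ can then approach the supremum, and the maximum over $z$ is $\frac34\{\mathcal V^4/(4\mathcal B_*)\}^{1/3}$. If $\mathcal B_*=0$, let $z\downarrow0$. In both cases, (1.2) yields (2.2). ∎

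### A.3 Proof of Proposition 2.3

We first verify (2.3). Membership in $\mathcal R$ means that the joint covariance of $(W_1,W_2)$ is positive semidefinite. This is equivalent to

$$
\Big|\iint T_R(y_1,y_2)g_1(y_1)g_2(y_2)\,\mathrm d\mathbf y\Big|\le\|g_1\|_{L^2[0,b]}\|g_2\|_{L^2[0,b]}
$$

for all linear combinations $g_1,g_2$ of the indicators of $[0,t]$, $a\le t\le b$. These combinations are dense among the $L^2$ functions that are constant on $[0,a]$. Since $T_R$ is constant on $[0,a]$ in each variable, (2.3) follows.

Let $\mathcal W$ be the space of continuous functions on $S$ that are $C^2$ on each closed cell of some rectangular grid, with norm

$$
\|R\|_{\mathcal W}=\max_{\nu\in\{0,1\}^2}\operatorname*{ess\,sup}_S|\partial^\nu R|.
$$

The definition of $T_R$ extends to $\mathcal W$, and $|T_R|\le C\|R\|_{\mathcal W}$. For $R\in C^2(S)$, each value of $\partial^\nu IR$ is an average of values of $\partial^\nu R$ in the same cell. Hence $\|IR-R\|_{\mathcal W}\to0$ with the mesh. Write $\Delta_jG(\mathbf y)=m\{G(\mathbf y+\mathbf e_j/m)-G(\mathbf y)\}$ and $\Delta^\nu=\Delta_1^{\nu_1}\Delta_2^{\nu_2}$.

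The required coupling is a mixture of two others. A grid coupling removes almost all of the bias, and a second coupling removes the rest exactly.

**Step 1: the bias of a grid coupling in $\mathcal W$.** We claim that grid couplings $\gamma_m$ on a fixed grid satisfy

$$
\big\|m(\mathcal P_m^{\gamma_m}F-F)-B-fR^{\gamma_m}\big\|_{\mathcal W}\to0,\qquad\|\mathcal P_m^{\gamma_m}G\|_{\mathcal W}\le Cm^2\|G\|_\infty.\tag{A.3}
$$

The independent coupling is a special case.

Fix $\nu\in\{0,1\}^2$. The function $\Delta^\nu F$ converges to $\partial^\nu F$ in $C^2$ on a neighborhood of $S$, and it is $O(m^2)$ everywhere. By the exponential bound in (A.1), its values outside that neighborhood are negligible below.

For the independent coupling, differentiation of the Poisson probabilities gives $\partial^\nu\mathcal P_m^\circ F=\mathcal P_m^\circ\Delta^\nu F$. Taylor's formula then gives, uniformly on $S$,

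$$
\partial^\nu\mathcal P_m^\circ F=\partial^\nu F+\frac1{2m}\sum_j(\nu_j\partial_j+x_j\partial_j^2)\partial^\nu F+o(m^{-1})=\partial^\nu(F+B/m)+o(m^{-1}).\tag{A.4}
$$

For a general grid coupling, let $x_j$ lie inside a cell of length $\delta_j$ that contains $M_j$ points of $N_j$, and put $\Lambda_j=M_j/(m\delta_j)$. Given the counts, the number of these points to the left of $x_j$ is binomial. Differentiating the binomial probabilities gives

$$
\partial^\nu\mathcal P_m^{\gamma_m}G(\mathbf x)=\mathsf E\big[\Lambda_1^{\nu_1}\Lambda_2^{\nu_2}\,\Delta^\nu G(\mathbf Y^\nu)\big].\tag{A.5}
$$

Here $Y_j^\nu$ is computed after deleting a uniformly chosen point of the cell if $\nu_j=1$ and $M_j\ge1$, and it equals $Y_j$ otherwise. Formula (A.5) proves the second part of (A.3).

Take $G=F$ and expand the integrand to second order in the four variables $\Lambda_j-1$ and $Y_j^\nu-x_j$. They obey the moment and tail bounds in (A.1), so the remainder has mean $o(m^{-1})$, uniformly in $\mathbf x$. Terms involving only one process have the same mean as under independence. The other terms contribute covariances, and replacing $Y^\nu_j$ by $Y_j$ changes these by $O(m^{-3/2})$.

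Write $R=R^{\gamma_m}$. The conditional mean of $Y_j$ has slope $\Lambda_j$ in $x_j$, so

$$
m\mathsf{Cov}(\Lambda_1,Y_2)=\partial_1R,\quad m\mathsf{Cov}(Y_1,\Lambda_2)=\partial_2R,\quad m\mathsf{Cov}(\Lambda_1,\Lambda_2)=\partial_1\partial_2R.
$$

Consequently, $m\,\partial^\nu(\mathcal P_m^{\gamma_m}-\mathcal P_m^\circ)F$ equals

$$
R\,\partial^\nu f+\nu_1(\partial_1R)\,\partial_2\partial^\nu F+\nu_2(\partial_2R)\,\partial_1\partial^\nu F+\nu_1\nu_2(\partial_1\partial_2R)\,f+o(1).
$$

This is $\partial^\nu(fR)+o(1)$. Together with (A.4), it proves (A.3).

**Step 2: common shocks.** Let $R_0(\mathbf x)=x_1x_2/(2b)$, so that $T_{R_0}=1/(2b)$. Choose $\eta_0>0$ such that

$$
\|R-R_0\|_{\mathcal W}\le\eta_0\tag{A.6}
$$

implies $0\le T_R\le1/b$. For such an $R$, take a Poisson process on $[0,b]^2$ with intensity $mT_R$. Its two coordinate projections have intensity at most $m$. Add independent points to bring each up to rate $m$ on $[0,\infty)$. This classical construction (Daley and Vere-Jones, 2003) gives a coupling $\gamma[R]$ with $R^{\gamma[R]}=R$.

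Under $\gamma[R]$, the vector $m\mathbf Y(\mathbf x)$ has the bivariate Poisson law of $(K_0+K_1,K_0+K_2)$ (Holgate, 1964). Here $K_0,K_1,K_2$ are independent Poisson variables with means $mr$, $m(x_1-r)$, $m(x_2-r)$, and $r=R(\mathbf x)$. Let $\Psi_G(\mathbf x,r)$ be the mean of $G(\mathbf Y)$ under this law. Differentiation in the three Poisson means shows that

$$
\partial_j\Psi_G=\Psi_{\Delta_jG},\qquad\partial_r\Psi_G=m^{-1}\Psi_{\Delta_1\Delta_2G}.
$$

Therefore

$$
\mathcal P_m^{\gamma[R]}G(\mathbf x)=\mathcal P_m^\circ G(\mathbf x)+\frac{\Theta_G(\mathbf x,R(\mathbf x))}m,\qquad\Theta_G(\mathbf x,r)=\int_0^r\Psi_{\Delta_1\Delta_2G}(\mathbf x,r')\,\mathrm dr'.\tag{A.7}
$$

The right side depends on $R$ only through its value at $\mathbf x$. This is what makes an exact solution possible.

Let $\Omega=\{(\mathbf x,r):\mathbf x\in S,\ |r-R_0(\mathbf x)|\le a^2/(4b)\}$, on which $0<r<x_1\wedge x_2$. By (A.1), $\Psi_{\Delta^\nu F}(\mathbf x,r)\to\partial^\nu F(\mathbf x)$ for $|\nu|\le4$, uniformly in $\mathbf x\in S$ and $0\le r\le x_1\wedge x_2$. The differentiation rules then give

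$$
\|\Theta_F-rf\|_{C^2(\Omega)}\to0,\qquad\|\Theta_G-\Theta_F\|_{C^2(\Omega)}\le Cm^4\|G-F\|_\infty.\tag{A.8}
$$

We claim that, for some $\eta_1>0$ depending only on $f$ and $S$, the conditions

$$
\|\Theta-rf\|_{C^2(\Omega)}\le\eta_1,\qquad\|Z-fR_0\|_{\mathcal W}\le\eta_1\tag{A.9}
$$

ensure that $\Theta(\mathbf x,R(\mathbf x))=Z(\mathbf x)$ has a solution satisfying (A.6). For small $\eta_1$ we have $\partial_r\Theta\ge\frac12\min_Sf$. The intermediate value theorem gives a unique root $R(\mathbf x)=R_0(\mathbf x)+O(\eta_1)$, and $R\in\mathcal W$ by the implicit function theorem. With subscripts denoting derivatives in the next display,

$$
\Theta_rR_j=Z_j-\Theta_j,\qquad\Theta_rR_{12}=Z_{12}-\Theta_{12}-\Theta_{1r}R_2-\Theta_{2r}R_1-\Theta_{rr}R_1R_2.
$$

The triple $(rf,fR_0,R_0)$ satisfies the same identities. Subtracting them successively gives $\|R-R_0\|_{\mathcal W}=O(\eta_1)$, which proves the claim.

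**Step 3: mixing the two couplings.** Since $\kappa(F)<1$, we can fix $\varepsilon\in(0,1)$ such that

$$
R_*=-\frac{B/f+\varepsilon R_0}{1-\varepsilon}
$$

has operator norm at most one. Then $R_*\in\mathcal R$. Fix a grid with $\|f(R_*-IR_*)\|_{\mathcal W}\le\varepsilon\eta_1/3$, and take $\gamma_m$ as in (A.2) for $R_*$.

The mixture $\gamma=(1-\varepsilon)\gamma_m+\varepsilon\gamma[R]$ belongs to $\mathcal C_m$. By (A.7), the equation $\mathcal P_m^\gamma G=\widetilde G$ on $S$ is equivalent to

$$
\Theta_G(\mathbf x,R(\mathbf x))=Z(\mathbf x),\qquad Z=\frac m\varepsilon\big\{\widetilde G-(1-\varepsilon)\mathcal P_m^{\gamma_m}G-\varepsilon\mathcal P_m^\circ G\big\}.
$$

When $G=\widetilde G=F$, (A.2) and (A.3) show that $Z$ converges in $\mathcal W$ to

$$
-\varepsilon^{-1}\{B+(1-\varepsilon)f\,IR_*\}=fR_0+\varepsilon^{-1}(1-\varepsilon)f\,(R_*-IR_*).
$$

This limit lies within $\eta_1/3$ of $fR_0$. Passing to general $G$ and $\widetilde G$ changes $Z$ in $\mathcal W$ by at most

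$$
Cm\|\widetilde G-F\|_{C^2(S)}+Cm^3\|G-F\|_\infty\le C\eta.
$$

Together with (A.8), this gives (A.9) for small $\eta$ and all large $m$. Step 2 supplies the required $R$. ∎

### A.4 Proof of Theorem 2.4

For (i), apply Proposition 2.3 with $G=\widetilde G=F$. At a fixed large $m$, Proposition 2.1 shows that the resulting unbiased estimator has $\mathsf{IMSE}\le(\Sigma-c)/n$. Hence $D_n\ge c'n$. The same proposition shows that every coupling with $m\ge m_0$ has integrated variance at least $\Sigma/(2n)$, so $D_n\le n$.

By (2.3) and the positivity of $f$, we have $\mathcal B_*=0$ if and only if $\kappa(F)\le1$. If $\kappa=\kappa(F)>1$, then $R=-B/(\kappa f)$ belongs to $\mathcal R$ and $B_R=(1-1/\kappa)B$. Parts (ii) and (iii) now follow from Theorem 2.2. ∎

### A.5 Proof of Proposition 3.1

Write $F^{\widehat\gamma}_{m,n}-F=A_1+A_2+A_3$, where

$$
A_1=\mathcal P_m^{\widehat\gamma}F-F,\qquad A_2=\mathcal P_m^\circ\xi,\qquad A_3=(\mathcal P_m^{\widehat\gamma}-\mathcal P_m^\circ)\xi.
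$$

Proposition 2.1 is uniform over couplings. Thus, for every sample, $U$ is bounded and $A_1=U/m+O(m^{-5/4})$ on $S$. The proposition also gives $\mathsf E\|A_2\|^2=\Sigma/n+O(m^{-1/2}n^{-1})$. Since $\mathsf E\{\xi(\mathbf y)-\xi(\mathbf x)\}^2\le C|\mathbf y-\mathbf x|/n$ for $\mathbf x\in S$, Jensen's inequality and (A.1) yield

$$
\mathsf E\|A_2-\xi\|^2\le Cm^{-1/2}n^{-1}.
$$

To bound $A_3$ for all couplings at once, put

$$
\omega_{\mathbf x}(t)=\sup_{\max_j|y_j-x_j|\le t}\big|\xi(\mathbf y)-\xi(y_1,x_2)-\xi(x_1,y_2)+\xi(\mathbf x)\big|.
$$

The expression inside the absolute value is, up to sign, the centered empirical measure of a rectangle. For rectangles contained in a set of probability $p$, the supremum of these quantities has second moment at most $Cp/n$. This is the maximal inequality for Vapnik–Chervonenkis classes with an envelope (van der Vaart and Wellner, 1996, Theorem 2.14.1). The density is bounded near $S$, so $\mathsf E\,\omega_{\mathbf x}(t)^2\le Ct^2/n$ for all $t\ge0$.

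Functions of one coordinate have the same mean under every coupling. Since $\omega_{\mathbf x}$ is nondecreasing,

$$
|A_3(\mathbf x)|\le2\sum_{j=1}^2\mathsf E_{Y_j}\,\omega_{\mathbf x}(|Y_j-x_j|).
$$

The right side does not involve $\widehat\gamma$. Jensen's inequality therefore gives $\mathsf E\|A_3\|^2\le C/(mn)$. Expanding $\|A_1+A_2+A_3\|^2$ and applying the Cauchy–Schwarz inequality with these bounds proves (3.1). ∎

### A.6 Proof of Theorem 3.2

Set $h=n^{-1/(2s-1)}$, and call $\Sigma/n-\mathsf{IMSE}(\widehat F)$ the *gain* of $\widehat F$. For small $\rho$, the quantities $\Sigma$, $\mathcal V$ and $\min_Sf$ are bounded away from zero and infinity on $\mathcal F_\rho$. By (1.2), it suffices to show that the best guaranteed gain has order $h/n$ in case (i), and order $n^{-4/3}+h^3/n$ in case (ii).

**Step 1: a prior.** We use the van Trees method (Gill and Levit, 1995), whose application to second-order cdf estimation goes back to Golubev and Levit (1996). Here it must also control the weaker norm

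$$
\|g\|_{-1}=\sup\{\langle u,g\rangle:\|u\|_{H^1(S)}\le1\}.
$$

Let $(\varphi_{\mathbf k})_{\mathbf k\in\mathbb N_0^2}$ be the orthonormal cosine basis of $Q=[0,b+1]^2$, extended by zero, and let $\bar\varphi_{\mathbf k}=\varphi_{\mathbf k}-\int\varphi_{\mathbf k}\,\mathrm dF_0$. Write $p=1+\max(k_1,k_2)$ and $q=1+\min(k_1,k_2)$, and set

$$
\lambda_{\mathbf k}=h^4p^4q,\qquad\mathcal K=\{\mathbf k:\lambda_{\mathbf k}\le1\},\qquad\tau_{\mathbf k}^2=\frac{\varepsilon^2}{n\lambda_{\mathbf k}}.
$$

Let $\theta_{\mathbf k}$, $\mathbf k\in\mathcal K$, be independent with densities $\tau_{\mathbf k}^{-1}\cos^2\{\pi\theta/(2\tau_{\mathbf k})\}$ on $[-\tau_{\mathbf k},\tau_{\mathbf k}]$. Their Fisher informations are $\pi^2/\tau_{\mathbf k}^2$. Define

$$
\mathrm dF_\theta=(1+w)\,\mathrm dF_0,\qquad w=\sum_{\mathcal K}\theta_{\mathbf k}\bar\varphi_{\mathbf k}.
$$

Since $(nh^4)^{-1}=h^{2s-5}\le h^3$,

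$$
\|w\|_\infty\le Ch^{3/2}\sum_{q\le p}p^{-2}q^{-1/2}\le Ch^{3/2},\qquad\|w\|_{H^1(Q)}^2\le Ch^3\sum_{q\le p}p^{-2}q^{-1}\le Ch^3.
$$

Moreover,

$$
\|w\|_{H^{s-1}(Q)}^2\le C\varepsilon^2h^{2s-5}\sum_{q\ge1}q^{-1}\sum_{p\le h^{-1}q^{-1/4}}p^{2s-6}\le C\varepsilon^2.
$$

On $Q$ we have $(F_\theta-F_0)(\mathbf x)=\int_{[\mathbf 0,\mathbf x]}wf_0$. Hence, for a small fixed $\varepsilon$ and all large $n$,

$$
F_\theta\in\mathcal F_\rho,\qquad\|F_\theta-F_0\|_{H^2(S)}\le Ch^{3/2}.\tag{A.10}
$$

In Steps 1 and 2, expectations include the prior. Let $\bar F$ be the posterior mean of $F_\theta$, and let $e=F_n-\bar F$. We show that

$$
\mathsf E\|e\|^2\le Ch/n,\qquad\mathsf E\|e\|_{-1}^2\le Ch^3/n.\tag{A.11}
$$

For $u\in L^2(S)$, put $\phi(\mathbf y)=\int_Su(\mathbf x)\mathbf 1\{\mathbf y\le\mathbf x\}\,\mathrm d\mathbf x$, so that $\langle u,F_\theta\rangle=\int\phi\,\mathrm dF_\theta$. The function $\phi$ vanishes outside $Q$. Its cosine coefficients are $\phi_{\mathbf k}=\langle u,\Phi_{\mathbf k}\rangle$, where $\Phi_{\mathbf k}(\mathbf x)=\int_{[\mathbf 0,\mathbf x]}\varphi_{\mathbf k}$. Set $g=\sum_{\mathcal K}\phi_{\mathbf k}\bar\varphi_{\mathbf k}$.

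Let $L$ be the derivative of the joint log-density of $\theta$ and the sample, taken with respect to $\theta$ in the direction $(\phi_{\mathbf k})_{\mathcal K}$. Integration by parts and a direct computation give

$$
\mathsf E\big[\langle u,\bar F-F_\theta\rangle L\big]=\int\phi g\,\mathrm dF_0,\qquad\mathsf EL^2=n\,\mathsf E\!\int\frac{g^2}{1+w}\,\mathrm dF_0+\pi^2\sum_{\mathcal K}\frac{\phi_{\mathbf k}^2}{\tau_{\mathbf k}^2}.
$$

The prior is symmetric, so $\mathsf E(1+w)^{-1}=\mathsf E(1-w^2)^{-1}\le1+Ch^3$. Expanding $\mathsf E(\langle u,\bar F-F_\theta\rangle-L/n)^2\ge0$ yields

$$
n\,\mathsf E\langle u,\bar F-F_\theta\rangle^2\ge\mathsf{Var}_{F_0}(\phi)-\mathsf{Var}_{F_0}(\phi-g)-Ch^3\mathsf{Var}_{F_0}(g)-C\sum_{\mathcal K}\lambda_{\mathbf k}\phi_{\mathbf k}^2.
$$

Since $\mathsf EF_\theta=F_0$, we also have $n\,\mathsf E\langle u,F_n-F_\theta\rangle^2\le\mathsf{Var}_{F_0}(\phi)$. By orthogonality, the two Bayes risks differ by $\mathsf E\langle u,e\rangle^2$. As $f_0$ is bounded on $Q$, Parseval's identity gives

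$$
n\,\mathsf E\langle u,e\rangle^2\le C\sum_{\mathbf k}\{h^3+(\lambda_{\mathbf k}\wedge1)\}\langle u,\Phi_{\mathbf k}\rangle^2.\tag{A.12}
$$

We have $\|\Phi_{\mathbf k}\|\le C/(pq)$. One integration by parts in the coordinate of higher frequency, with the trace inequality for the boundary terms, gives $\|\Phi_{\mathbf k}\|_{-1}\le C/(p^2q)$. Splitting the sums at $p=h^{-1}q^{-1/4}$ shows that

$$
\sum_p\frac{(h^4p^4q)\wedge1}{p^2}\le Chq^{1/4},\qquad\sum_p\frac{(h^4p^4q)\wedge1}{p^4}\le Ch^3q^{3/4}.
$$

Both bounds are summable against $q^{-2}$. Summing (A.12) over an orthonormal basis of $L^2(S)$ proves the first part of (A.11). Summing over an orthonormal basis of $H^1(S)$ proves the second.

**Step 2: upper bounds on the gain.** The posterior mean minimizes the Bayes risk. Every estimator therefore has prior-averaged gain at most $\mathsf E\|e\|^2\le Ch/n$. This proves the upper bound in (i), including the statement about arbitrary estimators.

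Suppose now that $\kappa(F_0)>1$. Let $U_0=B_0+f_0R^{\widehat\gamma}$, where $B_0$ is the function $B$ of $F_0$. Theorem 2.4 gives $\|U_0\|^2\ge\mathcal B_*(F_0)>0$ for every sample. By (A.10), $\|U-U_0\|\le Ch^{3/2}$ under the prior.

The function $U_0$ is also bounded in $H^1(S)$. Indeed, for $R\in\mathcal R$ and any partition $(t_l)$ of $[a,b]$, Bessel's inequality for the increments of $W_1$ gives

$$
\sum_l\frac{\{R(t_l,x_2)-R(t_{l-1},x_2)\}^2}{t_l-t_{l-1}}\le x_2.
$$

Hence $R(\cdot,x_2)$ is absolutely continuous and $\int_a^b(\partial_1R)^2\,\mathrm dx_1\le b$. The same holds in the other coordinate.

Since $U_0$ is a function of the sample, $\mathsf E\langle U_0,\xi\rangle=\mathsf E\langle U_0,e\rangle$. By (A.11),

$$
|\mathsf E\langle U,\xi\rangle|\le C\,\mathsf E\|e\|_{-1}+Ch^{3/2}\,\mathsf E\|\xi\|\le Ch^{3/2}n^{-1/2}.
$$

Average (3.1) over the prior. The term $m^{-5/4}n^{-1/2}$ is the geometric mean of $m^{-2}$ and $m^{-1/2}n^{-1}$, and $m^{-9/4}$ is a small multiple of $m^{-2}$ for $m\ge m_0$. The averaged gain is therefore at most

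$$
-cm^{-2}+Cm^{-1}h^{3/2}n^{-1/2}+Cm^{-1/2}n^{-1}\le C\big(h^3/n+n^{-4/3}\big),
$$

for every $m\ge m_0$ and every selection rule. This proves the upper bound in (ii).

**Step 3: attaining the rate in (i).** Let $K_0$ be a smooth, even, compactly supported probability density. Define $K$ through its Fourier transform by $\widehat K=1-(1-\widehat K_0^{\,2})^s$. Then $K$ is smooth, even and compactly supported. It integrates to one, its moments of orders $1,\dots,s$ vanish, and $0\le\widehat K\le1$. In particular,

$$
c_K=\frac12\iint|z-z'|K(z)K(z')\,\mathrm dz\,\mathrm dz'=\frac1{2\pi}\int_{\mathbb R}\frac{1-\widehat K(t)^2}{t^2}\,\mathrm dt>0.
$$

For a small bandwidth $\ell$, put $\widetilde F(\mathbf x)=\int F_n(\mathbf x+\ell\mathbf z)K(z_1)K(z_2)\,\mathrm d\mathbf z$ on $S$. The variance calculation of Section A.1 gives

$$
n\,\mathsf{Var}(\widetilde F)=F(1-F)-c_K\ell\,(\partial_1F+\partial_2F)+O(\ell^2).
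$$

Taylor's formula in $L^2$ gives $\|\mathsf E\widetilde F-F\|\le C\ell^s$. If $\ell$ is a sufficiently small fixed multiple of $h$, the gain of $\widetilde F$ is thus at least $ch/n$, uniformly on $\mathcal F_\rho$.

Take $m=m_0$, and let $\widehat\gamma$ minimize $\|F^\gamma_{m,n}-\widetilde F\|$ up to $n^{-2}$. A measurable choice exists: by (1.1), the candidates depend only on the integers $\lceil mX_{ij}\rceil$, and for each value of these they form a separable subset of $L^2(S)$.

Kiefer (1961) proved that $\mathsf P(\sqrt n\|\xi\|_\infty>z)\le Ce^{-cz^2}$, with constants depending only on $d$. So $\|\xi\|_\infty\le n^{-2/5}$ outside an event of probability $O(n^{-2})$. When this bound holds,

$$
\|F_n-F_0\|_\infty\le\rho+n^{-2/5},\qquad\|\widetilde F-F_0\|_{C^2(S)}\le C\big(\rho+\ell^{1/2}+\ell^{-2}n^{-2/5}\big),
$$

and $\ell^{-2}\le Cn^{2/7}$. For small $\rho$ and large $n$, Proposition 2.3 applies at $F_0$ with $G=F_n$ and $\widetilde G=\widetilde F$. It gives $\|F^{\widehat\gamma}_{m,n}-\widetilde F\|\le n^{-2}$. Both estimators are bounded, so

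$$
\mathsf{IMSE}(F^{\widehat\gamma}_{m,n})\le\mathsf{IMSE}(\widetilde F)+O(n^{-2}).
$$

This completes the proof of (i).

**Step 4: attaining the rate in (ii).** By Proposition 2.1, independent weights with $m$ a large multiple of $n^{2/3}$ gain at least $cn^{-4/3}$, uniformly on $\mathcal F_\rho$. This suffices for $s\le5$. Let $s\ge6$, so that the densities in $\mathcal F_\rho$ are uniformly Lipschitz on $S$.

Fix a nonzero $\chi\in C_c^\infty(0,1)$. For $0\le l<\lfloor(b-a)/h\rfloor$, set

$$
\psi_l(\mathbf x)=\chi^{(s)}\Big(\frac{x_1-a}h-l\Big),\qquad Z_l=\sqrt{n/h^3}\,\langle\psi_l,F_n\rangle,\qquad Z_l'=\sqrt{n/h^3}\,\langle f\psi_l,\xi\rangle.
$$

The $\psi_l$ have disjoint supports. Integrating by parts $s$ times gives

$$
\sum_l(\mathsf EZ_l)^2\le Cnh^{2s-2}\|\partial_1^sF\|^2\le C/h.\tag{A.13}
$$

For $g=1$ or $g=f$, the statistic $\langle g\psi_l,F_n\rangle$ is the sample mean of the function $\phi_l^g(\mathbf y)=\int_Sg\psi_l\mathbf 1\{\mathbf y\le\mathbf x\}\,\mathrm d\mathbf x$. Uniformly in $\mathbf y$,

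$$
\phi_l^g(\mathbf y)=-h\,\chi^{(s-1)}\Big(\frac{y_1-a}h-l\Big)\int_a^bg(a+lh,t)\mathbf 1\{y_2\le t\}\,\mathrm dt+O(h^2).
$$

The two leading terms have the same sign everywhere. They are $O(h)$ and are supported on a strip of probability $O(h)$. Since $f\ge c$ on $S$, it follows that

$$
\mathsf E\phi_l^g=O(h^2),\qquad\mathsf E(\phi_l^g)^2=O(h^3),\qquad\mathsf E(\phi_l^g)^4=O(h^5),\qquad\mathsf E\phi_l^1\phi_l^f\ge ch^3.
$$

Thus $\mathsf EZ_lZ_l'\ge c$ for large $n$. As $nh\to\infty$, the fourth central moments of $Z_l$ and $Z_l'$ are bounded. The inequality $|\sin z-z|\le z^2$ and (A.13) now give, for a small fixed $\beta>0$,

$$
\sum_l\mathsf E\big[\sin(\beta Z_l)Z_l'\big]\ge\sum_l\big[c\beta-C\beta^2\{1+(\mathsf EZ_l)^2\}\big]\ge c'/h.
$$

Define

$$
\widehat R=R_0-\varepsilon' h\sum_l\sin(\beta Z_l)\,\psi_l.
$$

For a small fixed $\varepsilon'>0$, this function satisfies (A.6) for every sample. We may therefore select the common-shock coupling $\widehat\gamma=\gamma[\widehat R]$, whose construction does not involve $\kappa$. Since $\mathsf E\xi=0$,

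$$
\mathsf E\langle U,\xi\rangle=-\varepsilon'h\sqrt{h^3/n}\,\sum_l\mathsf E\big[\sin(\beta Z_l)Z_l'\big]\le-ch^{3/2}n^{-1/2}.
$$

Take $m=\lceil An^{1/2}h^{-3/2}\rceil$ with a large constant $A$. The two main terms of (3.1) then sum to at most $-ch^3/n$. Because $s\ge6$, we have $m=O(n^{7/11})=o(n^{2/3})$, so the remainder is $o(m^{-2})=o(h^3/n)$. The gain is therefore at least $c'h^3/n$, uniformly on $\mathcal F_\rho$. This completes the proof of (ii). ∎
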